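# The Mixed Score-Entropy Loss Separates Masked from Uniform Diffusion Under Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete diffusion models trained on data mixed with uniformly random sequences attain the minimax rate for sparse distributions, under both masked and uniform corruption. We ask whether this regularizer remains optimal when the reverse process is stopped at a positive noise level. The answer depends on the corruption. For masked diffusion, we determine the sparse minimax risk and the risk of the best mixing weight. For sequences of length $d$, their ratio has order $1$, then $d$, then $\sqrt d$ as the support grows. A label smoothing that depends on the context length removes this loss. For uniform diffusion, an explicit mixing weight is minimax optimal up to a universal constant, provided the vocabulary has at least $d$ tokens or the sample size is not exponentially larger than the support. Neither optimal estimator uses the support size.

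## 1 Introduction

A discrete diffusion model learns the score of its data at each level of a noising process (Lou et al., 2024). Suppose the data law $\mu$ is supported on at most $l$ of the $K^d$ sequences in $[K]^d$. Blunda, Farghly, Şimşekli and Durmus (2026) regularize the empirical score-entropy loss with the loss of uniformly distributed data. Their *mixed loss* is minimized by the score of

$$\hat\mu^{(\gamma)}=\frac{n}{n+\gamma}\,\mu^{(n)}+\frac{\gamma}{n+\gamma}\,U, \tag{1}$$

where $\mu^{(n)}$ is the empirical law of $n$ samples and $U$ is uniform. They obtain the minimax rate $l\log(eK^d/l)/n$ in Kullback–Leibler (KL) divergence for both corruptions. For masking, they also identify (1) as the form of label smoothing that keeps the score *proper*, that is, induced by a single distribution.

Their criterion evaluates the model at noise level zero, where (1) does not depend on the corruption. It therefore leaves open how well the model learns the noisier part of the process. We ask whether the mixed loss makes optimal use of the data at noise levels above a given $t>0$. This is the part of the score used by a sampler stopped at time $t$. We allow $\gamma$ to be tuned to $t$ and to the sample.

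Our contributions are the following.

- For masked diffusion, we find the sparse minimax risk at every $t$. It is attained, for all $t$ at once, by clipping the weight of each classifier according to the length of its context (Theorem 1).
- We find the risk of the best weight $\gamma$ under masking (Theorem 2). It exceeds the minimax risk by a factor of order $1$, $d$ or $\sqrt d$ in three explicit regimes (Corollary 1).
- For uniform diffusion, we prove that (1) is minimax optimal when $\gamma$ is the number of distinct samples, capped at a median likelihood ratio (Theorem 3). The main tool is an inequality for Hamming spheres around an arbitrary configuration of points. One range of parameters remains open and is described in Section 4.

**Relation to previous work.** The closest work is Blunda et al. (2026), which builds on the sparse KL bounds of Mourtada (2026). Yoon and Chakraborty (2026) obtain the same rate, up to a factor $\log n$, for uniform diffusion with neural scores. These results concern the clean distribution. Data processing transfers their rate to positive noise, but the true rate there can be exponentially smaller. Cho and Wu (2026) give minimax bounds for score estimation that scale with the size of the state space.

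Goldfeld et al. (2020) express the $\chi^2$ error of a noised empirical measure through $\chi^2$ mutual information. Their divergence has the empirical measure as its first argument, so unobserved sequences need no regularization. Our first threshold is the one familiar from channel resolvability (Han and Verdú, 1993). Chen and Wang (2026) use that threshold to separate corruptions by sampling cost. Our upper bounds start from a standard leave-one-out argument (Forster and Warmuth, 2002; Mourtada and Gaïffas, 2022).

**Notation.** Throughout, $K\ge2$, $l\ge 2$, $d,n\ge1$ and $\ell=\min\{l,n\}$. We write $\log_+=\max\{\log,0\}$ and $\phi(a,b)=a\log(a/b)-a+b$, so that $\mathrm{KL}(\mu\mid\nu)=\sum_x\phi(\mu(x),\nu(x))$. The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise.

## 2 Preliminaries

**Discrete diffusion models.** Each position carries an independent rate-one Poisson clock. When it rings, the token is masked (masked diffusion) or replaced by a uniform token (uniform diffusion). Other schedules amount to a change of time. Let $P_u(y,x)$ be the transition probability from $x$ to $y$, let $Q(y,x)$ be the corresponding rate, and write $\nu_u=P_u\nu$. We fix $t>0$ and set $\alpha=e^{-t}$.

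**Score-entropy loss.** For a score $s$, define

$$\mathcal L_u(s)=\sum_{x\ne y}Q(y,x)\,\phi\big(\mu_u(x),\ \mu_u(y)s(x,y,u)\big),\qquad \mathcal L_{\ge t}(s)=\int_t^\infty\mathcal L_u(s)\,du .$$

The proper score of a law $\nu$ is $s_\nu(x,y,u)=\nu_u(x)/\nu_u(y)$. If $\mu\ll\nu$, a standard computation recalled in Appendix A gives

$$\mathcal L_{\ge t}(s_\nu)=\mathrm{KL}(\mu_t\mid\nu_t). \tag{2}$$

For a proper score, $\mathcal L_{\ge t}$ is thus the error of the exact reverse process stopped at time $t$.

**Sparsity and minimax risks.** Let $\mathcal P_l$ be the set of laws on $[K]^d$ with at most $l$ atoms, and let $S\sim\mu^{\otimes n}$. We compare

$$R_t=\inf_{\hat s}\sup_{\mu\in\mathcal P_l}\mathbb E\,\mathcal L_{\ge t}(\hat s),\qquad R_t^{\mathrm{mix}}=\inf_{\gamma}\sup_{\mu\in\mathcal P_l}\mathbb E\,\mathrm{KL}\big(\mu_t\mid\hat\mu^{(\gamma(S))}_t\big).$$

The first infimum is over all score estimators. The second is over all maps from samples to $(0,\infty]$. By (2), $R_t\le R_t^{\mathrm{mix}}$. Our bounds on $R_t$ also hold for the minimax KL risk of estimating $\mu_t$ directly (Appendices A.2 and B.1).

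Let $D_n$ be the number of distinct sequences in $S$. Following Mourtada (2026), the effective support size is $k_{\mathrm{eff}}=\sum_x\min\{1,n\mu(x)\}$. It is at most $\ell$ on $\mathcal P_l$.

**Lower bounds.** Define the likelihood ratio $f_x(y)=P_t(y,x)/U_t(y)$. Let $Z=f_x(Y)$ with $Y\sim U_t$, and let $Z^\star=f_x(Y^\star)$ with $Y^\star\sim P_t(\cdot,x)$. Neither law depends on $x$, and $\mathbb E[Zg(Z)]=\mathbb E\,g(Z^\star)$. With $V=|Z-1|$, set

$$\Xi(k)=\mathbb E\big[V\min\{V,k\}\big],\qquad \Psi(k,b)=\Xi(k)+k\,\mathbb E\Big[V\log\Big(1+\frac V{k+b}\Big)\Big]. \tag{3}$$

The first term is the cost of estimating the weights of $k$ known sequences. The second accounts for unobserved sequences. It is reduced when the noised samples already provide a background density of level $b$.

**Proposition 1.** *Let $\zeta=0$ for masked diffusion, and let $\zeta=\min\{z:\mathbb P(Z\le z)\ge1/4\}$ for uniform diffusion. Then $R_t\gtrsim\Psi(\ell,n\zeta)/n$.*

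## 3 Statistical rates for masked diffusion

Let $B\sim\mathrm{Bin}(d,\alpha)$ be the number of unmasked positions. Then $Z^\star=K^B$ in law, and for $k\ge1$,

$$\Psi(k,0)\asymp k\,\mathbb E\log\Big(1+\frac{K^B-1}{k}\Big). \tag{4}$$

As $t\to0$, this has order $k\log(eK^d/k)$ for $k\le K^d$, which recovers the known sparse rate.

### 3.1 Clipped label smoothing

A context $c=(A,v,i)$ consists of a set $A$ of visible positions, their tokens $v$, and a position $i\notin A$. By Ou et al. (2024), the true score at time $u$ is $\psi^\star_c(a)/(e^u-1)$, where $\psi_c^\star(a)=\mu(X_i=a\mid X_A=v)$. Label smoothing estimates $\psi^\star_c$ by

$$\hat\psi_c=(1-\varepsilon_c)\,\psi_c^{(n)}+\varepsilon_c\,\mathrm{Unif}([K]),$$

where $\psi^{(n)}_c$ is the empirical conditional law. Let $n_c$ be the number of samples equal to $v$ on $A$. The score of (1) corresponds to

$$\varepsilon_c=\frac{\gamma K^{-|A|}}{\gamma K^{-|A|}+n_c}. \tag{5}$$

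Blunda et al. (2026, Lemma 1) prove a converse. Suppose that every position has a token of probability zero, and that unseen contexts are predicted uniformly. Then label smoothing is proper only if (5) holds with one $\gamma\in(0,\infty]$ for all contexts.

We give up properness. *Clipped label smoothing* uses (5) with $\gamma$ replaced by

$$\gamma_{|A|}=\min\big\{\max\{D_n,K^{|A|}\},\,K^{|A|+1}\big\}.$$

Denote its score by $\hat s^{\,\mathrm{clip}}$. Let $e_k$ be the average of $\sum_v\mu(X_A=v)\,\mathrm{KL}(\psi_c^\star\mid\hat\psi_c)$ over all $A$ of size $k$ and all $i\notin A$.

**Lemma 1.** *Let $D=D_{n+1}$. Clipped label smoothing satisfies, for $0\le k<d$,*

$$\mathbb E\,e_k\le\frac{14}{n+1}\,\mathbb E\Big[D\log\frac{D+K^{k+1}}{D+K^k}\Big].$$

These bounds telescope over the context length, and the sum matches Proposition 1.

**Theorem 1 (Masked diffusion).** *For every $\mu$ and every $t>0$,*

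$$\mathbb E\,\mathcal L_{\ge t}(\hat s^{\,\mathrm{clip}})\lesssim\frac{\Psi(k_{\mathrm{eff}},0)}n .$$

*Consequently $R_t\asymp\Psi(\ell,0)/n$, and one estimator attains this rate for all $l$ and $t$.*

### 3.2 The risk of proper label smoothing

A single weight $\gamma$ must serve all mask patterns. Rare patterns with many visible tokens need a large weight to cover unobserved sequences. Typical patterns pay for that weight without benefiting from it. To measure this conflict, set

$$p(j)=\mathbb P(K^B\ge j),\qquad \Theta(\ell)=\max_{j\in\{1,\dots,\ell\}}\ j\,p(j)\log\frac1{p(j)} .$$

The next lemma explains why the cost is a maximum over context lengths and not a sum.

**Lemma 2.** *Fix a finite list of sequences. Let $s_A$ be the number of $v\in[K]^A$ that occur exactly once among their restrictions to $A$. Let $\bar s_k$ be the average of $s_A$ over $|A|=k$. Then $\sum_k\bar s_kK^{-k}\le2$.*

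**Theorem 2 (Risk of the mixed loss).** *For masked diffusion,*

$$\frac{\Psi(\ell,0)+\alpha\,\Theta(\ell)}n\ \lesssim\ R_t^{\mathrm{mix}}\ \lesssim\ \frac{\Psi(\ell,0)+\Theta(\ell)}n .$$

*If $K\ge d$, the lower bound holds for every proper label smoothing that predicts unseen contexts uniformly.*

### 3.3 Three regimes of sparsity

Evaluating Theorems 1 and 2 gives the price of the mixed loss.

**Corollary 1.** *Fix $K$ and $\alpha$, and put $\alpha^\star=K\alpha/(1-\alpha+K\alpha)$. Let $d\to\infty$ with $d^{-1}\log\ell\to\rho$. For masked diffusion the following orders hold, with constants depending only on $(K,\alpha,\rho)$.*

| Regime | $nR_t$ | $R_t^{\mathrm{mix}}/R_t$ |
|---|---|---|
| $\rho<\alpha\log K$ | $\ell d$ | $1$ |
| $\alpha\log K<\rho<\alpha^\star\log K$ | $\ell\,p(\ell)$ | $d$ |
| $\rho>\alpha^\star\log K$ | $(1-\alpha+K\alpha)^d$ | $\sqrt d$ |

The first threshold, $\alpha\log K$, is the information per token that survives the noise. Beyond it, $p(\ell)$ is exponentially small in $d$. The problem then becomes exponentially easier than at $t=0$, and no choice of $\gamma$ captures the full gain.

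## 4 Statistical rates for uniform diffusion

Under uniform corruption, the Hamming distance $H$ between a sequence and its noised version has law $\mathrm{Bin}(d,\theta)$, where $\theta=(1-\alpha)(1-1/K)$. At distance $r$ from $x$, the function $f_x$ equals

$$z_r=(1-\alpha)^d\eta^{\,d-r},\qquad \eta=\frac{1+(K-1)\alpha}{1-\alpha}=\frac{(1-\theta)(K-1)}{\theta}.$$

Let $r_0$ be the largest integer with $\mathbb P(H\ge r_0)\ge1/2$. Then $r_0$ is a median of $H$, and $z_{r_0}$ is a median of $Z^\star=z_H$. We use the weight

$$\hat\gamma=\min\big\{D_n,\ \max\{1,\lfloor z_{r_0}\rfloor\}\big\}. \tag{6}$$

As with masking, this weight is too small for unusually clean observations. Here, however, the other training sequences supply the missing density. The following lemma shows that they do so for every configuration. Write $\mathbb E_{i,r}$ and $\mathbb P_{i,r}$ for expectation and probability under the uniform law on the Hamming sphere of radius $r$ around $x_i$.

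**Lemma 3 (Sphere inequalities).** *Let $x_1,\dots,x_m\in[K]^d$, $F=\sum_jf_{x_j}$ and $F_i=F-f_{x_i}$. For $r\le r_0$:*

1. *$\sum_i\mathbb E_{i,r}[1/F]\le4$;*
2. *$\sum_i\mathbb P_{i,r}(F_i\le\lambda)\le56\sqrt{\lambda z_r}$ whenever $z_{r_0}\le\lambda<z_r$.*

Combining this lemma with the leave-one-out argument removes the logarithmic factor that appears in $\Theta$.

**Theorem 3 (Uniform diffusion).** *Let $b=n(1-\alpha)^d$. For every $\mu$,*

$$\mathbb E\,\mathrm{KL}\big(\mu_t\mid\hat\mu_t^{(\hat\gamma)}\big)\lesssim\frac{\Psi(k_{\mathrm{eff}},b)}n .$$

*Moreover, $R_t^{\mathrm{mix}}\asymp R_t\asymp\Psi(\ell,b)/n$ under any one of the conditions*

$$\text{(a) } K\ge d,\qquad\text{(b) } n\le l\,e^{d\alpha^2/4},\qquad\text{(c) } n\ge\eta^d .$$

Condition (a) is typical of language models. Let $\iota=d^{-1}\mathbb E\log Z^\star$ be the information per token, which plays the role of $\alpha\log K$.

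**Corollary 2.** *Consider uniform diffusion in the limit of Corollary 1, with the same convention on constants.*

1. *If $\rho>\iota$, then $R_t^{\mathrm{mix}}\asymp R_t\asymp\Xi(\ell)/n$, with no further condition on $n$.*
2. *If $\rho<\iota$, then both risks have order $\ell d/n$ under (b), and order $\ell/n$ under (c).*

Item 1 is the counterpart of the two regimes in which the masked estimator fails. The separation therefore persists when the two noise levels are matched by information. Item 2 gives a second separation, between the minimax risks themselves. For very large samples, uniform noise removes the factor $d$ caused by unobserved sequences, whereas masking never does.

When (a), (b) and (c) all fail, Theorem 3 and Proposition 1 still agree within a factor $O(d\log K)$, by (8) and (9) below. We do not determine the exact order throughout that range.

## 5 Conclusion

At noise level zero, the mixed loss gives the same optimal estimator for both corruptions. At positive noise, it remains optimal for uniform diffusion under the conditions of Theorem 3. For masked diffusion it loses a factor of up to $d$, which is recovered by letting the smoothing depend on the context length. These results concern exact count-based estimators and expected risk. High-probability bounds, the remaining parameter range for uniform diffusion, and the effect of clipping on trained networks are left open.

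## A Background

### A.1 Useful results

**The identity (2).** For $u>0$, the supports of $\mu_u$ and $\nu_u$ do not depend on $u$. With $g=\mu_u/\nu_u$, the forward equation gives

$$\frac d{du}\mathrm{KL}(\mu_u\mid\nu_u)=\sum_{x\ne y}Q(y,x)\Big[\mu_u(x)\log\frac{g(y)}{g(x)}-\nu_u(x)\big(g(y)-g(x)\big)\Big]=-\mathcal L_u(s_\nu).$$

The divergence tends to zero as $u\to\infty$. Indeed, under uniform noise both laws tend to $U$, and under masking the divergence is at most $de^{-u}\,\mathrm{KL}(\mu\mid\nu)$. Integration gives (2).

**Properties of $\Psi$.** The function $\Psi(k,b)$ is nonincreasing in $b$. In $k$ it is nonnegative, nondecreasing and concave, so $\Psi(ck,b)\le c\,\Psi(k,b)$ for $c\ge1$. Since $\mathbb E D_{n+1}\le\sum_x\min\{1,(n+1)\mu(x)\}\le2k_{\mathrm{eff}}$, Jensen's inequality gives

$$\mathbb E\,\Psi(D_{n+1},b)\le2\Psi(k_{\mathrm{eff}},b). \tag{7}$$

We have $\mathbb EV\le2$, and $V\ge Z/2$ on $\{Z\ge2\}$. Hence, for $j\ge2$,

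$$\tfrac14\min\{j,k\}\,\mathbb P(Z^\star\ge j)\le\Xi(k)\le 2k. \tag{8}$$

For $k\ge1$ we also have

$$\Psi(k,b)\le4\,\Xi(k)+k\,\mathbb E\log_+\frac{Z^\star}{e(k+2b)}. \tag{9}$$

To see this, consider the logarithm in (3). If $V\le k+b$, it is at most $\min\{1,V/k\}$. Otherwise $k<V\le Z$, and it is at most $\log\frac{4Z}{k+2b}\le3+\log_+\frac Z{e(k+2b)}$.

Under masking, given $B$, the variable $Z$ equals $K^B$ with probability $K^{-B}$ and is zero otherwise. Therefore

$$\mathbb E[V\log(1+V/k)\mid B]=(1-K^{-B})\Big[\log\Big(1+\frac{K^B-1}k\Big)+\log\Big(1+\frac1k\Big)\Big].$$

Together with $\min\{V,k\}\lesssim k\log(1+V/k)$, this proves (4).

We will also use the elementary bounds

$$\phi(a,b)\ge\frac{(a-b)^2}{2\max\{a,b\}},\qquad\phi(a,b)\ge a\log_+\frac a{eb}. \tag{10}$$

**Leave-one-out bound.** Let $x_1,\dots,x_{n+1}$ be independent with law $\mu$. Let $\tilde\mu$ be their empirical law, and let $S_{-i}$ be the sample without $x_i$. For any kernel $P$ and any estimator $\nu_S$,

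$$(n+1)\,\mathbb E\,\mathrm{KL}(P\mu\mid\nu_S)\le\mathbb E\sum_i\sum_yP(y,x_i)\log\frac{P\tilde\mu(y)}{\nu_{S_{-i}}(y)}. \tag{11}$$

Equality holds with $P\mu$ in the numerator. Replacing it by $P\tilde\mu$ adds $(n+1)\mathbb E\,\mathrm{KL}(P\tilde\mu\mid P\mu)\ge0$. The same argument applies to conditional laws, with the empirical conditional law in the numerator.

### A.2 Proof of Proposition 1

We draw $\mu$ from a prior and reveal $S$ together with some additional information. Let $\bar\mu$ be the posterior mean, so that $\mu\ll\bar\mu$ almost surely. The part of $\mathcal L_u(s)$ that depends on $s$ is linear in $\mu$, so its posterior expectation is minimized by $s_{\bar\mu}$. By (2),

$$R_t\ge\mathbb E\,\mathrm{KL}(\mu_t\mid\bar\mu_t).$$

This also bounds the risk of every estimator of $\mu_t$, since $\bar\mu_t$ is the Bayes estimator under KL loss.

Set $k=\min\{\lfloor l/2\rfloor,n\}\ge\ell/3$. In both priors below, the atoms have independent uniform positions, and we reveal the index of the atom that produced each sample. These indices are independent of the positions. Note that the average of $f_x(y)$ over $x\sim U$ equals $1$ for every $y$.

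*Unknown weights.* Take $k$ pairs $(x_j,x_j')$ with masses $\omega_j/k$ and $(1-\omega_j)/k$, where the $\omega_j$ are independent and uniform on $[0,1]$. Reveal all positions. The $\omega_j$ remain independent under the posterior. Given $N$ samples from pair $j$, the expected posterior variance of $\omega_j$ is $1/(6(N+2))$. By Jensen's inequality, its overall expectation is at least $k/(18n)$.

Let $F=\sum_j(f_{x_j}+f_{x'_j})$. The densities of $\mu_t$ and $\bar\mu_t$ with respect to $U_t$ are at most $F/k$. Evaluating all functions at $Y\sim U_t$, the first bound in (10) yields

$$R_t\ge\frac k{36n}\,\mathbb E\frac{(f_{x_1}-f_{x_1'})^2}{F}\ge\frac k{36n}\,\mathbb E\frac{(Z-1)^2}{Z+2k-1}\ge\frac{\Xi(k)}{108\,n}.$$

The middle step averages over all positions except $x_1$, using the joint convexity of $(a,c)\mapsto a^2/c$.

*Unobserved sequences.* Give mass $1/(2n)$ to each of $x_1,\dots,x_k$, and the remaining mass to $x_0$. Reveal $x_0$ and the positions of the sampled atoms. Let $J\subseteq[k]$ index the unsampled atoms, so that $\mathbb P(j\in J)\ge1/2$. The densities of $2n\mu_t$ and $2n\bar\mu_t$ are

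$$F=(2n-k)f_{x_0}+\sum_{j=1}^kf_{x_j},\qquad\bar F=(2n-k)f_{x_0}+\sum_{j\in[k]\setminus J}f_{x_j}+|J|.$$

By (10), $\phi(F,\bar F)\ge\sum_{j\in J}f_{x_j}\log_+(f_{x_j}/(e\bar F))$. This expression is convex in $\bar F$. Averaging over the sampled light atoms, we may therefore replace $\bar F$ by $(2n-k)f_{x_0}+k$.

For every $y$ that is not fully masked, $f_{x_0}(y)\le\zeta$ with probability at least $1/4$. The fully masked state contributes zero to the bound. Thus

$$R_t\ge\frac k{16n}\,\mathbb E\log_+\frac{Z^\star}{e(k+2n\zeta)}.$$

The two bounds and (9) give $nR_t\gtrsim\Psi(k,n\zeta)\ge\Psi(\ell,n\zeta)/3$. ∎

## B Proofs of Section 3

### B.1 Proofs of Section 3.1

**Proof of Lemma 1.** Fix $A$ of size $k$, a position $i\notin A$, and $n+1$ points with $D$ distinct values. Let $N_v$ count the points equal to $v$ on $A$. Let $N_{v,a}$ count those that also have token $a$ at position $i$. Put $\beta=\min\{\max\{DK^{-k},1\},K\}$. Removing point $j$ changes $\beta$ to some $\beta_j\in[\beta/2,\beta]$.

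By the conditional form of (11), it suffices to bound

$$\Delta=\sum_j\Big[\log\frac{N_{v_j}-1+\beta_j}{N_{v_j}}+\log\frac{N_{v_j,a_j}}{N_{v_j,a_j}-1+\beta_j/K}\Big],$$

where $(v_j,a_j)$ are the tokens of point $j$.

The first logarithm is at most $\beta/N_{v_j}$. Its sum is therefore at most $\beta\min\{D,K^k\}=\min\{D,K^{k+1}\}$. For the second, a pair $(v,a)$ seen $N\ge2$ times contributes at most $N\log\frac N{N-1}\le2$, and a pair seen once contributes at most $\log(2K/\beta)$. At most $\min\{D,K^{k+1}\}$ pairs occur. Hence

$$\Delta\le\min\{D,K^{k+1}\}\big(3+\log(K/\beta)\big).$$

Let $I=\int_{K^k}^{K^{k+1}}\min\{1,D/u\}\,du$. Restricting to $u\ge K^{k+1}/2$ gives $I\ge\frac12\min\{D,K^{k+1}\}$. Restricting to $u\ge\beta K^k$ gives $I\ge D\log(K/\beta)$. Thus $\Delta\le7I$, and the bound $\min\{1,D/u\}\le2D/(D+u)$ concludes the proof. ∎

**Proof of Theorem 1.** Insert the factorized scores into $\mathcal L_u$ and substitute $a=e^{-u}$. This gives

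$$\mathcal L_{\ge t}(\hat s^{\,\mathrm{clip}})=\sum_{k<d}e_k\int_0^\alpha(d-k)\binom dka^k(1-a)^{d-k-1}da=\sum_{k<d}\mathbb P(B>k)\,e_k .$$

By Lemma 1, the expectation is at most $\frac{14}{n+1}\mathbb E\big[D\log\frac{D+K^B}{D+1}\big]$, with $B$ independent of $D$. Now apply (4) and (7). Proposition 1 gives the lower bound.

To obtain an estimator of $\mu_t$, draw the unmasked set and fill it in uniformly random order using $\hat\psi$. By convexity and the chain rule, its KL error is at most the same sum $\sum_k\mathbb P(B>k)e_k$. ∎

### B.2 Proofs of Section 3.2

**Proof of Lemma 2.** Draw $y\sim U$ and an independent uniform ordering of the positions. Let $N_k$ count the sequences that agree with $y$ on the first $k$ positions. Then $\mathbb P(N_k=1)=\bar s_kK^{-k}$. Once $N_k=1$, the count remains $1$ at the next step with probability $1/K$, and otherwise stays at zero forever. The expected number of indices with $N_k=1$ is thus at most $K/(K-1)\le2$. ∎

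**Proof of Theorem 2.** Let $A$ be the random unmasked set, and let $\nu_A$ denote the marginal of $\nu$ on $A$. Then $\mathrm{KL}(\mu_t\mid\nu_t)=\mathbb E_A\mathrm{KL}(\mu_A\mid\nu_A)$. Write $q_k=\mathbb P(B=k)$.

*Upper bound.* Take $\gamma=\max\{1,\Xi(\ell)\}$. For $|A|=k\ge1$, apply (11) to the projection on $A$. The $n+1$ points have at most $2\ell$ distinct values. The normalization contributes $(n+1)\log\frac{n+\gamma}{n+1}\le\gamma$. A cell seen at least twice contributes at most $2$, and a cell seen once contributes $\log(K^k/\gamma)$. Therefore

$$(n+1)\,\mathbb E\,\mathrm{KL}\big(\mu_A\mid\hat\mu_A^{(\gamma)}\big)\le\gamma+2\min\{2\ell,K^k\}+\mathbb E[s_A]\log_+(K^k/\gamma).$$

The empty set contributes nothing. By (8), $\mathbb P(B\ge1)\le4\Xi(\ell)$. Together with (4), this shows that the first two terms average to $O(\Psi(\ell,0))$.

For the last term, (8) gives $\gamma\ge\Xi(\ell)\ge jp(j)/4$ when $2\le j\le\ell$. Hence, for all $j\in\{1,\dots,\ell\}$,

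$$jp(j)\log_+(j/\gamma)\lesssim\Theta(\ell)+\Xi(\ell). \tag{12}$$

Use Lemma 2 and $q_k\le p(K^k)$ when $K^k\le\ell$, and use $\bar s_k\le2\ell$ otherwise. This gives

$$\sum_kq_k\bar s_k\log_+\frac{K^k}\gamma\le2\max_{j\le\ell}jp(j)\log_+\frac j\gamma+2\ell p(\ell)\log_+\frac\ell\gamma+2\ell\,\mathbb E\log_+\frac{K^B}\ell .$$

By (12) and (4), the right side is $O(\Theta(\ell)+\Psi(\ell,0))$.

*Lower bound.* We already have $nR_t^{\mathrm{mix}}\ge nR_t\gtrsim\Psi(\ell,0)$. Fix $j\le\ell$ with $p=p(j)>0$. We must show that $nR_t^{\mathrm{mix}}\gtrsim\alpha jp\log(1/p)$. For $j<12$, this follows from $\alpha\le\mathbb P(B\ge1)\le4\Xi(\ell)$. Assume now $j\ge12$, and set $k=\lfloor j/12\rfloor\ge j/24$.

Let $K'=K-1$ if $K\ge d$, and $K'=K$ otherwise. Draw $x_0,\dots,x_k$ independently and uniformly from $[\lceil K/2\rceil]\times[K']^{d-1}$. Two such points agree on $A$ with probability at most $2eK^{-|A|}\le6K^{-|A|}$. Give mass $1/(2n)$ to each of $x_1,\dots,x_k$, and the remaining mass to $x_0$.

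Fix the atoms, the sample and any $\gamma$. Write $u=n\gamma/(n+\gamma)$, with $u=n$ if $\gamma=\infty$, and let $\mathcal K=\mathrm{KL}(\mu_t\mid\hat\mu_t^{(\gamma)})$. If $1\in A$, the estimator places mass at least $u/(3n)$ outside the support of $\mu_A$. Thus

$$n\mathcal K\ge\alpha u/3. \tag{13}$$

Let $N_A$ count the unsampled light atoms that differ on $A$ from all other atoms, and put $N=\mathbb E_A[N_A\mathbf 1\{K^{|A|}\ge j\}]$. Then $N\le kp$. A union bound gives $\mathbb EN\ge\frac12kp(1-6k/j)\ge kp/4$. Each counted atom gives a cell of true mass $1/(2n)$ and estimated mass at most $u/(nj)$. By (10),

$$n\mathcal K\ge\frac N2\log\frac j{2eu}=\frac N2\log\frac1{2ep}-\frac N2\log\frac u{jp}\ge\frac N2\log\frac1{2ep}-\frac u{24}.$$

Multiply this by $\alpha$ and add (13). We obtain $2n\mathcal K\ge\frac{\alpha N}2\log_+\frac1{2ep}$ for every $\gamma$. Averaging over the atoms and the sample gives

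$$nR_t^{\mathrm{mix}}\ge\frac{\alpha jp}{384}\log_+\frac1{2ep}.$$

Since $jp\le4\Xi(\ell)\lesssim nR_t^{\mathrm{mix}}$, the required bound follows.

If $K\ge d$, these laws never use the token $K$. The converse to (5) recalled in Section 3.1 then applies to them, which proves the last claim. ∎

### B.3 Proof of Corollary 1

Constants may now depend on $(K,\alpha,\rho)$. By Theorems 1 and 2, $R_t^{\mathrm{mix}}/R_t\asymp1+\Theta(\ell)/\Psi(\ell,0)$. Whenever $p(j)>0$, we have $p(j)\ge\alpha^d$. Together with (8), this gives

$$\Theta(\ell)\lesssim d\max_{2\le j\le\ell}jp(j)\lesssim d\,\Xi(\ell). \tag{14}$$

*First regime.* Since $B/d\to\alpha$ in probability, (4) gives $\Psi(\ell,0)\asymp\ell d$. Also, $\Theta(\ell)\le\ell$.

*Second regime.* The ratio $q_{k+1}/q_k=\frac{(d-k)\alpha}{(k+1)(1-\alpha)}$ decreases in $k$. At $k_0=\lceil\log_K\ell\rceil$ it converges to a number in $(1/K,1)$. Hence $q_kK^k$ decays geometrically as $k$ decreases from $k_0$, and $q_k$ decays geometrically as $k$ increases from $k_0$. By (4),

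$$\Psi(\ell,0)\asymp\ell q_{k_0}\asymp\ell p(\ell).$$

Hoeffding's inequality gives $\log(1/p(\ell))\gtrsim d$. With (14), we obtain $\Theta(\ell)\asymp d\,\Psi(\ell,0)$.

*Third regime.* Put $a=1-\alpha+K\alpha$. Then $q_kK^k=a^dq_k^\star$, where $q^\star$ is the law $\mathrm{Bin}(d,\alpha^\star)$. This law concentrates on $1\le k\le\log_K\ell$, so (4) gives $\Psi(\ell,0)\asymp a^d$. For every $k$,

$$K^k\,\mathbb P(B\ge k)=a^d\sum_{i\ge k}q_i^\star K^{k-i}\le2a^d\max_iq_i^\star\lesssim a^d/\sqrt d .$$

By (14), $\Theta(\ell)\lesssim a^d\sqrt d$. For the converse, take $j=K^{\lfloor\alpha^\star d\rfloor}$. Stirling's formula gives $jp(j)\gtrsim a^d/\sqrt d$, and Hoeffding's inequality gives $\log(1/p(j))\gtrsim d$. ∎

## C Proofs of Section 4

**Proof of Lemma 3.** Let $h=\theta d$. Markov's inequality gives $r_0\le2h$. Every median of $\mathrm{Bin}(d,\theta)$ lies in $[\lfloor h\rfloor,\lceil h\rceil]$ (Kaas and Buhrman, 1980), so also $r_0-1<h$.

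Let $\tilde f_j$ equal $f_{x_j}$ within distance $10h$ of $x_j$, and zero elsewhere. Put $\tilde F=\sum_j\tilde f_j$. We first prove a stronger form of item 1:

$$\sum_i\mathbb E_{i,r}[1/\tilde F]\le4\qquad(r\le r_0). \tag{15}$$

Let $g_i$ be the density, with respect to $U$, of the uniform law on the sphere of radius $r$ around $x_i$. Let $g=\sum_ig_i$. For $J\subseteq[d]$, let $E_J$ be the operator that averages over the coordinates in $J$. It is a conditional expectation under $U$, so $\mathbb E_U[g/E_Jg]\le1$, with the convention $0/0=0$.

Run the forward process from $x_i$, and let $\tau$ be the first time it reaches distance $r$. By symmetry, given $\tau$, its position at that time is uniform on the sphere. Let $\pi_J$ be the probability that $\tau\le t$ and that exactly the clocks in $J$ ring during $(\tau,t]$. This number does not depend on $i$. The strong Markov property gives $\sum_J\pi_JE_Jg_i\le f_{x_i}$. For $|J|\le8h$, the function $E_Jg_i$ vanishes beyond distance $10h$ from $x_i$. Hence

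$$\sum_{|J|\le8h}\pi_JE_Jg\le\tilde F .$$

The distance changes by at most one at each jump, so $\mathbb P(\tau\le t)\ge\mathbb P(H\ge r)\ge1/2$. The expected number of clocks that ring by time $t$ is $d(1-\alpha)\le2h$. By Markov's inequality, $\bar\pi:=\sum_{|J|\le8h}\pi_J\ge1/4$. The Cauchy–Schwarz inequality now gives

$$\mathbb E_U\frac g{\tilde F}\le\frac1{\bar\pi^2}\sum_{|J|\le8h}\pi_J\,\mathbb E_U\frac g{E_Jg}\le\frac1{\bar\pi}\le4,$$

which is (15).

For item 2, let $k\ge1$ be the smallest integer with $z_{r+k}\le\sqrt{\lambda z_r}$. Then $r+k\le r_0$ and $\eta^{k-1}\le\sqrt{z_r/\lambda}$.

Start from a uniform point $y$ on the sphere of radius $r$ around $x_i$, and take $k$ outward steps. A step chooses a uniform position that agrees with $x_i$ and replaces its token by a uniform different token. The endpoint $y'$ is uniform on the sphere of radius $r+k$.

Each step starts at radius at most $r_0-1<h$, so at least $d(1-\theta)$ positions are available. From a point within distance $12h$ of $x_j$, the step moves closer to $x_j$ with probability at most

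$$\frac{12h}{d(1-\theta)(K-1)}=\frac{12}\eta .$$

In that event $f_{x_j}$ is multiplied by $\eta$. Otherwise it does not increase. Its expectation thus grows by a factor at most $L=\min\{13,\eta\}$.

If $\tilde f_j(y')>0$, the whole path stays within $10h+k\le12h$ of $x_j$. It follows that $\mathbb E[\tilde f_j(y')\mid y]\le L^kf_{x_j}(y)$. Since $L^k\le13\eta^{k-1}$, on the event $F_i(y)\le\lambda$ we get

$$\mathbb E[\tilde F(y')\mid y]\le z_{r+k}+13\eta^{k-1}\lambda\le14\sqrt{\lambda z_r}.$$

By Jensen's inequality, $\mathbb E_{i,r+k}[1/\tilde F]\ge\mathbb P_{i,r}(F_i\le\lambda)/(14\sqrt{\lambda z_r})$. Sum over $i$ and apply (15) at radius $r+k$. ∎

**Proof of Theorem 3.** Fix $m=n+1$ points with $D$ distinct values. Write $f_i=f_{x_i}$, and define $F$ and $F_i$ as in Lemma 3. Note that $F_i\ge nz_d=b$.

Let $\gamma$ be the value of (6) with $D$ in place of $D_n$, and let $\gamma_i$ be its value on $S_{-i}$. These are positive integers with $\gamma/2\le\gamma_i\le\gamma$. By (11) and (7), the upper bound follows from the deterministic inequality

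$$\Delta:=\sum_i\log\frac{n+\gamma_i}{n+1}+\sum_i\mathbb E_U\Big[f_i\log\frac F{F_i+\gamma_i}\Big]\lesssim\Psi(D,b).$$

Let $\Delta_1$ consist of the first sum and the contributions from $\{f_i\le2\gamma\}$. Let $\Delta_2=\Delta-\Delta_1$.

*Step 1: $\Delta_1$ when $\gamma\ge2$.* The first sum is at most $\gamma$. If $f_i\le2\gamma$, then $F\le4(F_i+\gamma_i)$, and so

$$f_i\log\frac F{F_i+\gamma_i}\le\frac{f_i^2}{F_i+\gamma_i}\le\frac{8\gamma f_i}F .$$

Thus $\Delta_1\le9\gamma$. Since $2\le\gamma\le\min\{D,z_{r_0}\}$, (8) gives $\gamma\le8\,\Xi(D)$.

*Step 2: $\Delta_1$ when $\gamma=1$.* The first sum vanishes. Fix $y$, and put $u_i=f_i-1$, $I=\{i:f_i\le2\}$ and $v=m^{-1}\sum_{i\in I}u_i^2$. For $i\in I$, we have $F_i+1=F-u_i\ge F/2$. We claim that

$$\sum_{i\in I}f_i\log\frac F{F-u_i}\le\sum_{i\in I}\frac{f_iu_i}{F-u_i}\le\frac Fm-1+12v. \tag{16}$$

The first inequality is $\log a\le a-1$. If $F<m/2$, the middle expression is at most $2$, while $v\ge\big(m^{-1}\sum_i(1-f_i)_+\big)^2\ge1/4$. This proves (16) in that case. If $F\ge m/2\ge1$, then for $i\in I$,

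$$\frac{f_iu_i}{F-u_i}=\frac{u_i}F+\frac{u_i^2(F+1)}{F(F-u_i)}\le\frac{u_i}F+\frac{8u_i^2}m .$$

Since $u_i>0$ outside $I$, we have $\sum_{i\in I}u_i/F\le1-m/F\le F/m-1$, which proves (16). As $\mathbb E_UF=m$, we conclude that $\Delta_1\le12\,\mathbb E[V^2\mathbf 1\{V\le1\}]\le12\,\Xi(D)$.

*Step 3: $\Delta_2$.* Decomposing according to the distance from $x_i$,

$$\Delta_2=\sum_{r:\,z_r>2\gamma}\mathbb P(H=r)\sum_i\mathbb E_{i,r}\log\frac F{F_i+\gamma_i}.$$

Fix such an $r$ and write $z=z_r$. If $F_i\ge z$, the logarithm is at most $2z/F$. If $F_i<z$, then $F<2z$, and the logarithm is at most $\log8+\log(z/\max\{F_i,2\gamma\})$. In both cases,

$$\log\frac F{F_i+\gamma_i}\le\frac{5z}F+\int_{\max\{2\gamma,b\}}^z\mathbf 1\{F_i\le\lambda\}\frac{d\lambda}\lambda,$$

where an integral over an empty range is zero. We claim that

$$\sum_i\mathbb E_{i,r}\frac zF\le\min\{D,4z\},\qquad\sum_i\mathbb P_{i,r}(F_i\le\lambda)\le\min\{D,56\sqrt{\lambda z}\}\quad(2\gamma\le\lambda<z).$$

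On the sphere around a point of multiplicity $N$, we have $F\ge Nz$ and $F_i\ge(N-1)z$. This gives both bounds by $D$. If $\gamma=D$, then $D\le\lambda\le z$ and nothing more is needed. Otherwise $z_{r_0}<2\gamma<z$, so $r<r_0$ and Lemma 3 gives the other two bounds.

If $b\ge D$, the integrals sum to at most $D\log_+(z/b)$. If $b<D$, they sum to at most

$$\int_0^z\min\{D,56\sqrt{\lambda z}\}\frac{d\lambda}\lambda=2\int_0^{56z}\min\{D,w\}\frac{dw}w\le4D\log\Big(1+\frac{56z}D\Big).$$

In either case the sum is $O\big(D\log(1+z/(D+b))\big)$. Therefore

$$\Delta_2\lesssim\mathbb E\Big[Z\,\mathbf 1\{Z>2\}\Big(\min\{Z,D\}+D\log\Big(1+\frac Z{D+b}\Big)\Big)\Big]\lesssim\Psi(D,b),$$

because $Z\le2V$ on $\{Z>2\}$. This proves the upper bound.

*Step 4: optimality.* By Proposition 1, it suffices to check that $\Psi(\ell,b)\lesssim\Psi(\ell,n\zeta)$.

Under (a), $\mathbb P(Z=z_d)=(1-1/K)^d\ge1/4$. Hence $n\zeta=b$.

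Under (b), consider a single token. Its noised law is at total variation distance at least $\alpha/2$ from uniform, so their Hellinger affinity is at most $\sqrt{1-\alpha^2/4}$. Thus $\frac34\sqrt\zeta\le\mathbb E\sqrt Z\le e^{-d\alpha^2/8}$, which gives $n\zeta\le2\ell$. It follows that $\Psi(\ell,n\zeta)\ge\Psi(\ell,0)/3\ge\Psi(\ell,b)/3$.

Under (c), $Z^\star\le z_0\le b$, and (9) gives $\Psi(\ell,b)\le4\,\Xi(\ell)$. ∎

**Proof of Corollary 2.** Constants may depend on $(K,\alpha,\rho)$. The function $r\mapsto\log z_r$ is affine with slope $-\log\eta$, and it equals $d\iota$ at $r=\theta d$.

Suppose $\rho>\iota$. There is $\delta>0$ such that, for large $d$, $z_r>\ell$ implies $r\le(\theta-\delta)d$. In this range,

$$\frac{\mathbb P(H=r-1)}{\mathbb P(H=r)}=\frac{r(1-\theta)}{(d-r+1)\theta}\le1-\frac\delta\theta .$$

Summing from the largest $r$ with $z_r>\ell$, if there is one, gives $\mathbb E\log_+(Z^\star/\ell)\lesssim\mathbb P(Z^\star\ge\ell)$. By (8) and (9), $\Psi(\ell,0)\lesssim\Xi(\ell)$. The upper bound of Theorem 3 therefore matches Proposition 1.

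Suppose $\rho<\iota$. We have $Z^\star\le K^d$, and $d^{-1}\log Z^\star\to\iota$ in probability. By (3), (8) and (9), $\Xi(\ell)\asymp\ell$ and $\Psi(\ell,0)\asymp\ell d$. Step 4 above shows that both risks have order $\Psi(\ell,0)/n$ under (b), and order $\Xi(\ell)/n$ under (c). ∎
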